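\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{mathptmx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\C}{\textit{C}\,}
\begin{document}
\title{A coin argument for equidistant strings\\ in algorithmic information theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Muchnik, Shen and Vyugin proved that for every string $x_0$ of plain complexity greater than $n(m^2+m+1)+O(\log m)$ there are strings $x_1,\ldots,x_m$ such that all the complexities $\C(x_i|x_j)$ with $i\ne j$ lie between $n$ and $n+O(\log m)$. We give a simpler proof. The original strategy keeps $m(m+1)$ counters for each string and rebuilds a whole tuple whenever it fails. Ours keeps one number, thought of as a purse of coins, and exchanges one member of the tuple. It also needs a weaker assumption: complexity greater than $2n+O(\log m)$ is enough.
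\end{abstract}

\bigskip
Can a given string be made a vertex of a regular simplex, if distances are measured by conditional Kolmogorov complexity? Muchnik, Shen and Vyugin~\cite{msv} showed that it can, provided that the string is complex enough, and that the error then depends only on the number of vertices. Their paper treats several results by game arguments; this one (Theorem~5 there) is the result they announce as previously unpublished, and it is the subject of the present note. In Section~\ref{sec:statement} we state it in a stronger form and recall the earlier work. In Section~\ref{sec:game} we reduce it to a game, and in Section~\ref{sec:strategy} we win this game. Nothing beyond the definition of plain complexity is used.

\section{Information distance}\label{sec:statement}

By $\C(x|y)$ we denote the plain conditional complexity of a binary string $x$ given $y$: the minimal length of a description from which a fixed optimal decompressor, knowing $y$, produces $x$. For empty $y$ we write $\C(x)$. The relation $\C(x|y)<n$ is enumerable, and for fixed $y$ and $n$ it holds for fewer than $2^n$ strings $x$. Logarithms are binary, and $O(\log m)$ means $O(\log(m+1))$ with an absolute constant.

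The case of two strings is due to Vyugin, who used a game to find $x_1$ such that $\C(x_0|x_1)$ and $\C(x_1|x_0)$ are both $n+O(1)$. He assumed $\C(x_0)\ge 3n+O(1)$ in the preprint~\cite{vyugin-eccc} and $\C(x_0)\ge 2n+O(1)$ in the journal version~\cite{vyugin}. Romashchenko and Shen~\cite{topology} lowered this threshold to $n+O(\log n)$. Their topological argument applies when $\C(x_0)$ is polynomially bounded in $n$; for more complex strings they rely on Vyugin's result. For $m+1$ strings, the conclusion below was obtained in~\cite{msv} under the assumption $\C(x_0)>n(m^2+m+1)+O(\log m)$.

\begin{theorem}\label{th:main}
There is a constant $c$ with the following property. Let $m\ge1$ and $n\ge 0$ be integers, and let $x_0$ be a binary string with
    $$
\C(x_0)>2n+c\log(m+1).
    $$
Then there are strings $x_1,\ldots,x_m$ such that
    $$
n\le \C(x_i|x_j)\le n+c\log(m+1)
    $$
whenever $i,j\in\{0,\ldots,m\}$ and $i\ne j$.
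\end{theorem}

Since $m^2+m+1\ge 3$, this statement contains Theorem~5 of~\cite{msv}. For $m=1$ it gives the bound of~\cite{vyugin}, though not the sharper one of~\cite{topology}.

\subsection{Game}\label{sec:game}

The game has two positive integer parameters $m$ and $M$. Put
    $$
S=(m+1)^2M,\qquad D=mS.
    $$
We identify strings with natural numbers. Each string is the name of two people, a \emph{host} and a \emph{guest}. Host $s$ has his own \emph{table}, which he never leaves, and at the start he shares it with the guests $ms,\ldots,ms+m-1$. There is also a \emph{lobby}, initially empty. Two different people are \emph{acquainted} if they sit, or have ever sat, together at a table.

Bob and Alice move in turn. Bob either passes or draws an \emph{arrow} $u\to v$ from one person to another. Arrows stay forever, and fewer than $M$ of them may start at any one person. Alice answers with finitely many actions of three kinds: she may send a guest to the lobby, seat a guest from the lobby at a table, or \emph{close} a table (after which nothing changes at that table). She wins if after each of her moves
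\begin{itemize}
\item[(a)] every open table has $m$ guests, and no arrow joins two of the $m+1$ people sitting there;
\item[(b)] everybody has at most $D$ acquaintances;
\item[(c)] at most $D^2$ tables are closed.
\end{itemize}

\begin{lemma}\label{lem:win}
Alice can win by a strategy that is computable uniformly in $m$ and $M$.
\end{lemma}

We first derive the theorem from the lemma.

\begin{proof}[Proof of Theorem~\ref{th:main}]
Let $M=2^{n+1}$ and $d=1+3\lceil\log(m+1)\rceil$, so that $D\le 2^{n+d}$. Bob enumerates all pairs of different people $u,v$ whose names satisfy $\C(v|u)<n$, and draws $u\to v$ for each of them. This is legal: for a given $u$ there are fewer than $2^n$ such names, and each belongs to two people. Alice follows Lemma~\ref{lem:win}. The whole play can be simulated given $m$ and $n$.

Suppose that the table of the host $x_0$ is closed at some point. Then we can describe $x_0$ by a self-delimiting code of $m$, followed by the position of this table in the order of closing. By~(c), the position can be written in exactly $2(n+d)$ bits. We need not specify $n$: the decoder reads $m$, computes $d$, and finds $n$ from the number of remaining bits. Thus $\C(x_0)\le 2n+O(\log m)$, which contradicts the assumption if $c$ is large enough.

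So the table stays open. Its host has finitely many acquaintances, and therefore some set of $m$ guests sits with him after infinitely many of Alice's moves. Let $x_1,\ldots,x_m$ be their names. By~(a), Bob never draws an arrow between two of these $m+1$ people. Hence $\C(x_i|x_j)\ge n$ for $i\ne j$.

These people are also pairwise acquainted. Given $x_j$, we describe $x_i$ by a self-delimiting code of $m$, one bit that says whether the host or the guest named $x_j$ is meant, and the position of $x_i$ in the list of this person's acquaintances (in order of appearance, with ties broken in a fixed computable way). By~(b), the position can be written in exactly $n+d$ bits, and again the length reveals $n$. Hence $\C(x_i|x_j)\le n+O(\log m)$.
\end{proof}

\subsection{Winning strategy}\label{sec:strategy}

Few arrows start at any one person, but his tables may be spoiled again and again by arrows that start at other people. To prevent this, Alice lets the source of each arrow pay compensation to the whole table, and keeps the amount of money at every table fixed. A person who is disturbed too often would then own more than his entire table.

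\begin{proof}[Proof of Lemma~\ref{lem:win}]
Everybody starts with $(m+1)M$ coins. As long as some arrow $u\to v$ joins two people at an open table, Alice performs the following \emph{step}.
\begin{quote}\itshape
Person $u$ puts down $m+1$ coins, and everybody at the table, including $u$, takes one. At least one of $u,v$ is a guest; one such guest goes to the lobby. His seat is given to a guest from the lobby who has the same number of coins as he now has and is acquainted with none of the $m$ people left at the table. If there is no such guest, the table is closed.
\end{quote}
Whenever there is a choice, Alice takes the first option in a fixed computable order. We check the three conditions.

\smallskip
(a) After the step, $u$ and $v$ are separated. They never sit together again, since nobody is moved to a table where he has an acquaintance. So each arrow is used in at most one step. At any time there are finitely many arrows and finitely many guests in the lobby, so Alice's move is finite and computable. When it ends, (a) holds.

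\smallskip
(b) As no arrow is used twice, everybody pays fewer than $M$ times, that is, less than his initial $(m+1)M$ coins in total. So a person who has been present at $t\ge0$ payments has more than $t$ coins. On the other hand, the people at an open table have exactly $S$ coins together: this is true at the start, and neither a payment nor a replacement changes the sum. All purses are positive and change only by payments, so every purse always contains between $1$ and $S$ coins. Therefore $t<S$.

A person starts with $m$ acquaintances. Each payment at which he is present leads to at most $m$ new ones: at most one if he stays, and $m$ if he leaves and is later seated again. So he has at most $m(t+1)\le mS=D$ acquaintances.

\smallskip
(c) For $a=1,\ldots,S$, let $N_a$ be the number of guests in the lobby who have $a$ coins, counted between steps. A step that ends with a replacement changes none of these numbers. A step that closes a table increases one of them by $1$. So the number of closed tables is $N_1+\ldots+N_S$. Just after $N_a$ increases, each of the $N_a$ guests is acquainted with one of the $m$ people left at the table, since otherwise the table would not have been closed. By~(b) we get $N_a\le mD$. Thus at most $S\cdot mD=D^2$ tables are closed.
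\end{proof}

\begin{remark}\upshape
In~\cite{msv} the strings are divided into $m+1$ components, and every string records the number of complaints (used arrows) that it has witnessed for each ordered pair of components. The members of a tuple must agree in all these $m(m+1)$ counters. A complaint dissolves the tuple, and a new one is assembled component by component; for this, the free strings with each record must be equally numerous in all components. The $2^{nm(m+1)}$ possible records are the reason for the quadratic term in the threshold. In the strategy above, people at one table need not agree in anything, because only the sum of their purses matters. This is why one number per person, one common lobby and one replacement per step are enough.
\end{remark}

\section*{Acknowledgments}

The framework comes from~\cite{msv}, which extends Vyugin's argument~\cite{vyugin-eccc,vyugin} and follows Muchnik's game method. From it we take the reduction to a game with bounded degrees, the privileged role of $x_0$, the idea of reusing rejected partners with a matching record, and the counting of abandoned strings separately for each record. What is added here is the conserved sum of coins and the exchange of a single guest that it permits. For $m=1$ a purse just records the difference between complaints received and complaints made. We know the bound of~\cite{vyugin} from the accounts in~\cite{msv,topology} and have not seen its proof, which may well use this difference; no novelty is claimed for that case. Accounting with coins is a standard device of amortized analysis, and reading $n$ from the length of a description is a standard trick for plain complexity.

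\end{document}
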